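# GUARANTEED LATTICE BOUNDS OF HORIZON-INDEPENDENT WIDTH FOR CONVEX MULTISTAGE PROGRAMS WITH BOUNDED, NONDEGENERATE, SHORT-MEMORY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario trees that bound a multistage stochastic program from below and above grow exponentially with the number of stages. We show that, for large classes of nonlinear and non-Markovian data, one finite Markov chain can replace both trees. Contracted about the mean by the factor $1-\delta$, it gives a lower bound for every cost that is jointly convex in decisions and data. Expanded by $1+\delta$, it gives an upper bound. Its number $N$ of states does not depend on the horizon, and hard constraints and risk aversion are allowed. We prove this for Lipschitz functions of independent, compactly supported innovations, provided the Lipschitz coefficients are summable and the forecast errors are uniformly nondegenerate. Neither proviso can be dropped. For Markov processes on $[0,1]^m$ with uniformly positive and uniformly $C^2$ transition densities, we obtain $\delta=O(N^{-2/m})$ and show that this rate is optimal.

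**Key words.** bounds, convex stochastic dominance, scenario lattices, causal couplings, risk measures, multistage stochastic programs

**AMS subject classifications.** 90C15, 60E15, 60J05

## 1. Introduction

We study the multistage program

$$
v(\xi):=\inf_{x_0,\dots,x_T}\big\{\mathcal R[Q(x,\xi)]:\ x_t\text{ is }\mathcal F_t\text{-measurable}\big\}. \tag{1.1}
$$

Here $\xi=(\xi_1,\dots,\xi_T)$ is a bounded $\mathbb R^m$-valued process adapted to a filtration $(\mathcal F_t)$, with $\mathcal F_0$ trivial. The cost $Q$ is proper, lower semicontinuous and jointly convex in $(x,\xi)$. It may equal $+\infty$, so constraints with random right-hand sides are included. A policy is *feasible* if it is adapted and both it and its cost are integrable. The infimum runs over feasible policies.

The functional $\mathcal R$ is convex, translation equivariant and monotone in the increasing convex order. The expectation and the average value-at-risk are examples.

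A *lattice of width $N$* is a Markov chain $(S_t)$ with at most $N$ states per stage, together with a process $Y_t=y_t(S_t)$ and the filtration of $(S_t)$. It has at most $NT$ nodes. Write $X^\circ=X-\mathbb EX$ and

$$
Y^\lambda:=\mathbb E\xi+\lambda Y^\circ .
$$

Given $\delta>0$, we look for a lattice whose width is independent of $T$ and for which

$$
v(Y^{1-\delta})\le v(\xi)\le v(Y^{1+\delta})\qquad\text{for all }Q\text{ and }\mathcal R. \tag{1.2}
$$

**Earlier work.** A recent survey of guaranteed bounds is [15].

*Scenario trees.* Barycentric trees [3, 4] give bounds when the data depend linearly on their past. Kuhn extended them to certain nonconvex dependencies [11] and to aggregated stages [12]. Maggioni and Pflug [14] asked for lower and upper models of general processes that can be passed to the unchanged optimization program. They showed that stagewise dominance does not suffice under nonlinear dependence, and they built trees from the law of the whole path. Their upper tree is valid in general. Their lower tree is valid under conditional independence; Example 1 below concerns the correction term they propose otherwise. These trees branch at every stage that they resolve.

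*Scenario lattices.* Linear autoregressions can be made stagewise independent by enlarging the state [7], but for nonlinear ones this generally destroys convexity. One then uses a Markov chain approximation, whose bounds need not hold for the true process; see [13]. Stability estimates [10, 17, 21] control the error by transport distances, under Lipschitz or local Lipschitz conditions on the program. They do not give dominance. Jourdain and Pagès [9] quantize ARCH processes while keeping the marginals in convex order. They note that the resulting chain is in general not comparable with the original process.

**The contribution of this paper.** We prove that rescaling turns an accurate approximation into exact bounds, by an amount independent of the horizon (Theorem 3.4). The process must have summable forecast revisions and nondegenerate forecast errors (Assumptions A and B). We deduce (1.2) in three settings.

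1. For Lipschitz functions of independent innovations in a compact space, with summable coefficients and under Assumption B, every $\delta>0$ is attained with a width independent of $T$ (Theorem 4.1).
2. For bounded contractive recursions with a $d$-dimensional state, under Assumption B, one can take $\delta=O(N^{-1/d}\log N)$ (Theorem 4.2).
3. For Markov processes on $[0,1]^m$ with uniformly positive and uniformly $C^2$ densities, one can take $\delta=O(N^{-2/m})$ (Theorem 4.3). This rate is optimal, and a tree with the same $\delta$ needs at least $(c/\delta)^{mT/2}$ leaves (Proposition 5.2).

Without summability, upper lattices of bounded width can be arbitrarily bad. Without Assumption B, lower lattices of bounded width can be asymptotically no better than the expected value problem (Proposition 5.3). We know of no earlier arbitrarily tight dominance bounds of horizon-independent width for these classes of processes.

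The key step is to show that the process is equivalent to coin tossing, up to constant factors, for all programs (1.1). The upper half of this comparison is close to the classical domination of multiplicative systems by random signs [8]. Van Handel's subgaussian comparison theorem (see [19]) is related, but it is one-sided and involves no filtration. Our lower half uses Riesz products and the following result of Baskakov [2]; see also Sjöstrand [18].

**Theorem 1.1** (Wiener's lemma for matrices). *Let $G=(G_{k,l})_{k,l\in\mathbb Z}$ satisfy $\sum_j\sup_k|G_{k+j,k}|<\infty$. If $G$ is invertible on $\ell^2(\mathbb Z)$, then $G^{-1}$ satisfies the same condition.*

*Remark.* We need a uniform version. Fix $\sigma>0$ and a summable sequence $\gamma$. There is a summable sequence $\beta$ such that every finite symmetric matrix with $G\ge\sigma^2I$ and $|G_{k,l}|\le\gamma_{|k-l|}$ satisfies

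$$
|(G^{-1})_{k,l}|\le\beta_{|k-l|}.
$$

Indeed, take a countable family of such matrices that is dense in each size, and place its members along the diagonal of one infinite matrix. Then apply Theorem 1.1 and use continuity of inversion. Reindexing gives the same statement for the entries of $m\times m$ blocks, with $\beta$ also depending on $m$.

Section 2 introduces the dominance relation, and section 3 proves the rescaling theorem. The lattices are constructed in section 4. Section 5 treats the gap and the limits of the method, section 6 gives an application, and section 7 concludes.

## 2. Comparing scenario processes by causal kernels

Each process is bounded and adapted. It lives on a product of $T$ standard Borel spaces, with a probability and the coordinate filtration. Measurability and equalities are understood up to null sets. We write $|\cdot|$ for the maximum norm, $\|\cdot\|_\infty$ for its essential supremum, and $|\cdot|_2$ for the Euclidean norm.

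The following definition combines martingale couplings [20] with causality [1].

**Definition 2.1.** *A Markov kernel $\Pi$ from $(\Omega,P)$ to $(\Omega',P')$ is* causal *if it carries $P$ to $P'$ and*

$$
\Pi f(\omega)=\int f(\omega')\,\Pi(\omega,d\omega')
$$

*is $\mathcal F_t$-measurable for every integrable $\mathcal F'_t$-measurable $f$. We write $X\preceq X'$ if $X=\Pi X'$ for some causal kernel. For $0\le\delta<1$, we say that $Y$* $\delta$-brackets *$\xi$ if $Y^{1-\delta}\preceq\xi\preceq Y^{1+\delta}$.*

Compositions and countable mixtures of causal kernels are causal, and so is the constant kernel $P'$. Hence $\preceq$ is transitive, and $\lambda W\preceq W$ for centered $W$ and $0\le\lambda\le1$. For $Z,Z'$ on the same space and $\eta,\eta'\ge0$, mixing gives

$$
Z\preceq\eta W,\quad Z'\preceq\eta'W\quad\Longrightarrow\quad Z+Z'\preceq(\eta+\eta')W. \tag{2.1}
$$

**Lemma 2.2.** *Let $X=\Pi X'$ with $\Pi$ causal. If $x'$ is feasible for $X'$, then $\Pi x'$ is feasible for $X$ and its objective value is no larger. In particular, (1.2) holds whenever $Y$ $\delta$-brackets $\xi$.*

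*Proof.* The policy $x=\Pi x'$ is adapted and integrable. Jensen's inequality gives $Q(x,X)\le\Pi[Q(x',X')]$. Since $Q$ has an affine minorant, $Q(x,X)$ is integrable. A second use of Jensen's inequality shows that it is below $Q(x',X')$ in the increasing convex order. ∎

The next lemma removes an error term at the price of a scale factor.

**Lemma 2.3.** *If $X=Z+W$, where $Z\preceq Y$ and $W\preceq\delta X$ with $0\le\delta<1$, then $(1-\delta)X\preceq Y$.*

*Proof.* Write $X=\Pi Y+\delta\Lambda X$ with causal kernels $\Pi$ and $\Lambda$. As $X$ is bounded, iteration gives $X=\sum_{n\ge0}\delta^n\Lambda^n\Pi Y$. The kernel $(1-\delta)\sum_{n\ge0}\delta^n\Lambda^n\Pi$ is causal. ∎

**Lemma 2.4.** *Let $S$ be adapted and Markov with respect to $(\mathcal F_t)$, and let $Y_t$ be a function of $S_1,\dots,S_t$. Then $Y$ on $\Omega$ and $Y$ on the path space of $S$ dominate each other.*

*Proof.* In one direction use the map $\omega\mapsto S(\omega)$. In the other use the conditional law of $\omega$ given $S$. It is causal because $\mathcal F_t$ and $(S_r)_{r>t}$ are conditionally independent given $S_1,\dots,S_t$. ∎

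*Example 1.* Barycenters of cells need not give a lower bound. Let $\xi_1$ and $V$ be independent and uniform on $[0,1]$. Put $\xi_2=\xi_1+V$, $Q=(x_1-\xi_2)^2$ and $\mathcal R=\mathbb E$. Then $v(\xi)=1/12$. With one cell for $\xi_1$ and ever finer cells for $\xi_2$, the value of the barycentric tree tends to $1/6$. The correction term in [14, Proposition 3.5] is formed from subgradients in $\xi_1$ and vanishes here. That proposition therefore needs a further hypothesis to account for the lost information.

## 3. Bounding multistage programs by rescaling

The revision at stage $s$ of the forecast of $X_t$ is

$$
\Delta_sX_t=\mathbb E[X_t|\mathcal F_s]-\mathbb E[X_t|\mathcal F_{s-1}].
$$

We measure errors by the seminorm

$$
\|X\|_*=\sum_{j=0}^{T-1}\ \max_{1\le s\le T-j}\|\Delta_sX_{s+j}\|_\infty ,
$$

a uniform version of the quantity in Hannan's condition [6].

*Assumption A.* We have $\|\Delta_s\xi_t\|_\infty\le\theta_{t-s}$ for $s\le t$, where $\Theta:=\sum_{j\ge0}\theta_j<\infty$.

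*Assumption B.* There is $\sigma>0$ such that, for every $t$, the conditional covariance matrix of $(\xi_t,\dots,\xi_T)$ given $\mathcal F_{t-1}$ is at least $\sigma^2I$ almost surely.

Constants may depend on $\theta$ and $\sigma$, but never on $T$. Let $\varepsilon_1,\dots,\varepsilon_T$ be independent and uniform on $\{-1,1\}^m$, with their own filtration. Let $\mathbf e_i$ denote the $i$th unit vector of $\mathbb R^m$.

### 3.1. Upper bounds based on coin tossing

**Proposition 3.1.** *Every process satisfies $X^\circ\preceq m\|X\|_*\,\varepsilon$.*

*Proof.* We may assume $\|X\|_*>0$. Let $\alpha_j$ be the $j$th term of $\|X\|_*$. Fix a lag $j$ with $\alpha_j>0$ and a coordinate $i$. Put $D_t=\Delta_{t-j}X_{t,i}/\alpha_j$ for $t>j$, and $D_t=0$ otherwise. Then $|D_t|\le1$, so

$$
\Pi^{j,i}(\omega,\{\varepsilon\})=2^{-mT}\prod_{t=1}^T\big(1+\varepsilon_{t,i}D_t(\omega)\big)
$$

is a Markov kernel. The $D_t$ are martingale differences for the shifted filtration $(\mathcal F_{t-j})$, so the product has expectation one for every $\varepsilon$. Thus the kernel carries $P$ to the uniform law. It is causal because $D$ is adapted, and $\Pi^{j,i}\varepsilon_t=D_t\mathbf e_i$.

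Mix these kernels with weights $\alpha_j/(m\|X\|_*)$ and use $X_t^\circ=\sum_{j<t}\Delta_{t-j}X_t$. ∎

### 3.2. Lower bounds based on coin tossing

For the converse we must extract from $\xi$ a sign at each stage that predicts $\xi_t$ and no other $\xi_s$. The signs are allowed to depend on later data.

**Proposition 3.2.** *Under Assumptions A and B there is $\kappa=\kappa(m,\theta,\sigma)$ such that*

$$
\varepsilon\preceq\kappa\,\xi^\circ. \tag{3.1}
$$

*Proof. Step 1: almost biorthogonal functions.* Let $G^t$ be the covariance matrix in Assumption B. Its blocks are

$$
G^t_{s,r}=\sum_{l=t}^{\min(s,r)}\mathbb E\big[\Delta_l\xi_s(\Delta_l\xi_r)^\top\,\big|\,\mathcal F_{t-1}\big].
$$

Their entries are bounded by $\gamma_{|s-r|}$, where $\gamma_j=\sum_l\theta_l\theta_{l+j}$ and $\sum_{j\in\mathbb Z}\gamma_{|j|}=\Theta^2$.

Let $(b_r)_{r\ge t}$, with $b_r\in\mathbb R^m$, be the column of $(G^t)^{-1}$ with index $(t,i)$. It is $\mathcal F_{t-1}$-measurable. By the remark after Theorem 1.1, $|b_r|\le\beta_{r-t}$ for a summable sequence $\beta$ depending only on $m,\theta,\sigma$.

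Choose $k\ge1$ with $m\Theta^2\sum_{l\ge k}\beta_l\le1/(2m^2)$. Set $M=m\Theta\sum_l\beta_l$ and

$$
\phi_{t,i}=\sum_{r=t}^{\min(t+k-1,T)}\big\langle b_r,\ \xi_r-\mathbb E[\xi_r|\mathcal F_{t-1}]\big\rangle .
$$

With the convention $\mathcal F_r=\mathcal F_T$ for $r>T$,

$$
\phi_{t,i}\text{ is }\mathcal F_{t+k-1}\text{-measurable},\qquad|\phi_{t,i}|\le M,\qquad\mathbb E[\phi_{t,i}|\mathcal F_{t-1}]=0. \tag{3.2}
$$

For $s\ge t$ we have $\mathbb E[\phi_{t,i}\xi_s|\mathcal F_{t-1}]=\mathbb 1_{s=t}\mathbf e_i-\sum_{r\ge t+k}G^t_{s,r}b_r$. Putting $\tau_j=m\sum_{l\ge k}\gamma_{|j-l|}\beta_l$, we obtain

$$
\big|\mathbb E[\phi_{t,i}\xi_s|\mathcal F_{t-1}]-\mathbb 1_{s=t}\mathbf e_i\big|\le\tau_{s-t},\qquad\sum_{j\ge0}\tau_j\le\frac1{2m^2}. \tag{3.3}
$$

*Step 2: Riesz products.* For a residue $c$ modulo $k$ and a coordinate $i$, define

$$
\Pi^{c,i}(\varepsilon,d\omega)=\prod_{t\equiv c}\Big(1+\frac{\varepsilon_{t,i}\,\phi_{t,i}(\omega)}{M}\Big)P(d\omega).
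$$

By (3.2), the factor with index $t$ is nonnegative and has conditional mean one given $\mathcal F_{t-1}$. All earlier factors are $\mathcal F_{t-1}$-measurable. When an $\mathcal F_s$-measurable function is integrated, the factors with $t>s$ can therefore be removed one by one, starting from the last. Hence $\Pi^{c,i}(\varepsilon,\cdot)$ is a probability whose restriction to $\mathcal F_s$ depends only on $\varepsilon_1,\dots,\varepsilon_s$. Its average over $\varepsilon$ is $P$, so the kernel is causal.

Put $Z^{c,i}=\Pi^{c,i}\xi^\circ$, a centered process on the space of signs. Averaging over a sign replaces its factor by one. So, for $t\le s$, the revision $\Delta_tZ_s^{c,i}$ vanishes unless $t\equiv c$, and in that case

$$
\Delta_tZ^{c,i}_s=\frac{\varepsilon_{t,i}}M\int L_t\;\mathbb E[\phi_{t,i}\xi_s|\mathcal F_{t-1}]\,dP .
$$

Here $L_t$ is the product of the factors before $t$. For each $\varepsilon$ it is an $\mathcal F_{t-1}$-measurable probability density.

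Let $Z=M\sum_{c,i}Z^{c,i}$. By (2.1) and (3.3),

$$
Z\preceq kmM\,\xi^\circ,\qquad\|\varepsilon-Z\|_*\le m\sum_j\tau_j. \tag{3.4}
$$

*Step 3: removing the error.* Proposition 3.1 gives $\varepsilon-Z\preceq\varepsilon/2$. Lemma 2.3, applied to $\varepsilon=Z+(\varepsilon-Z)$, yields (3.1) with $\kappa=2kmM$. ∎

For many Markov models, Assumption B is easy to check and $\kappa$ is explicit.

**Lemma 3.3.** *Let $\xi$ be Markov of order $p$ and carry its own filtration. Suppose that, for every $t$, the conditional law of $(\xi_t,\dots,\xi_{\min(t+p,T)})$ given $\mathcal F_{t-1}$ is at least $c>0$ times the uniform law on an axis-parallel cube of side $\ell$ with $\mathcal F_{t-1}$-measurable center. Then Assumption B holds with $\sigma=\sigma(m,p,c,\ell)$, and (3.1) holds with $\kappa=4m(p+1)/(c\ell)$.*

*Proof.* Let $\chi_t\in[0,1]$ be the density of $c$ times the uniform law with respect to the conditional law. Let $z_{t,i}$ be the coordinate of the center that corresponds to $\xi_{t,i}$. Put $M=4/(c\ell)$ and

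$$
\phi_{t,i}=M\chi_t\operatorname{sign}(\xi_{t,i}-z_{t,i}).
$$

Under the uniform law, the sign is centered and independent of all other coordinates, and its product with $\xi_{t,i}$ has mean $\ell/4$. For $s>t+p$, the forecast $\mathbb E[\xi_s|\mathcal F_{t+p}]$ depends only on $\xi_{t+1},\dots,\xi_{t+p}$. Hence (3.2) and (3.3) hold with $k=p+1$ and $\tau=0$. Now (3.4) gives $Z=\varepsilon$ and the stated $\kappa$.

For a deterministic vector $a=(a_{r,i})_{r\ge t}$, put $\Phi=\sum a_{r,i}\phi_{r,i}$. Given $\mathcal F_{t-1}$, this variable is centered and its covariance with $\sum a_{r,i}\xi_{r,i}$ is $|a|_2^2$. Terms more than $p$ stages apart are orthogonal, so its variance is at most $m(2p+1)M^2|a|_2^2$. The Cauchy–Schwarz inequality gives Assumption B with $\sigma^{-2}=m(2p+1)M^2$. ∎

### 3.3. From approximations to guaranteed bounds

Write $X\preceq_\eta X'$ if some causal kernel $\Pi$ satisfies $X^\circ-\Pi X'^\circ\preceq\eta\,\varepsilon$. By Proposition 3.1, for causal $\Pi$,

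$$
m\|X-\Pi X'\|_*\le\eta\quad\Longrightarrow\quad X\preceq_\eta X'. \tag{3.5}
$$

The errors add:

$$
X\preceq_\eta X'\preceq_{\eta'}X''\quad\Longrightarrow\quad X\preceq_{\eta+\eta'}X''. \tag{3.6}
$$

This follows from (2.1) and the identity

$$
X^\circ-\Pi\Pi'X''^\circ=(X^\circ-\Pi X'^\circ)+\Pi(X'^\circ-\Pi'X''^\circ).
$$

**Theorem 3.4.** *Let $\xi$ satisfy (3.1), as it does under Assumptions A and B. Suppose that $Y\preceq_\eta\xi\preceq_\eta Y$ and $\delta:=2\kappa\eta<1$. Then $Y$ $\delta$-brackets $\xi$.*

*Proof.* We have $Y^\circ=\Pi\xi^\circ+W$ with $W\preceq\eta\varepsilon\preceq\kappa\eta\,\xi^\circ$. By (2.1), $Y^\circ\preceq(1+\kappa\eta)\xi^\circ$.

Likewise $\xi^\circ=\Pi'Y^\circ+W'$ with $W'\preceq\kappa\eta\,\xi^\circ$. By Lemma 2.3, $(1-\kappa\eta)\xi^\circ\preceq Y^\circ$.

It remains to note that $1-\delta\le(1+\kappa\eta)^{-1}$ and $(1-\kappa\eta)^{-1}\le1+\delta$. ∎

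Only the conditional mean of the approximation error enters (3.5). This is the source of the second-order rate in section 4.3.

## 4. Construction of lower and upper lattices

### 4.1. Non-Markovian processes with summable memory

Let $U_1,\dots,U_T$ be independent, with values in a compact metric space $E$ of diameter at most one, and let them generate the filtration. Let $\xi_t=F_t(U_1,\dots,U_t)$, where

$$
|F_t(u)-F_t(u')|\le\sum_{s\le t}\theta_{t-s}\operatorname{dist}(u_s,u_s'). \tag{4.1}
$$

**Theorem 4.1.** *Suppose that $\sum_j\theta_j<\infty$ and Assumption B holds. For every $\delta\in(0,1)$ there is $N=N(\delta,m,\theta,\sigma,E)$, independent of $T$, such that a lattice of width $N$ $\delta$-brackets $\xi$.*

*Proof.* Independence and (4.1) give Assumption A. Fix $u_*\in E$, an integer $k$, and a Borel map $u\mapsto[u]$ onto a finite subset of $E$ with $\operatorname{dist}(u,[u])\le h$. Put

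$$
Y_t=F_t(u_*,\dots,u_*,[U_{t-k+1}],\dots,[U_t]),
$$

omitting nonpositive indices. The last $k$ rounded innovations form a Markov chain, whose number of states is bounded in terms of $E$, $h$ and $k$.

By (4.1), $|\xi_t-Y_t|\le\tau:=h\Theta+\sum_{j\ge k}\theta_j$ and $|\Delta_sY_t|\le\theta_{t-s}$. Therefore

$$
\|\xi-Y\|_*\le2\sum_{j\ge0}\min(\tau,\theta_j).
$$

The right side does not involve $T$, and it tends to zero as $h\to0$ and $k\to\infty$. Apply (3.5) in both directions with the identity kernel, then Theorem 3.4 and Lemma 2.4. ∎

### 4.2. Contractive recursions

Let $U_1,\dots,U_T$ be independent, with arbitrary laws, and let them generate the filtration. Consider

$$
S_0=0,\qquad S_t=g_t(S_{t-1},U_t)\in\mathbb R^d,\qquad\xi_t=f_t(S_t).
$$

We assume that, for some norm $\|\cdot\|$ on $\mathbb R^d$ and constants $0<\varrho<1\le R$,

$$
\|g_t(z,u)-g_t(z',u)\|\le\varrho\|z-z'\|,\quad\|g_t(0,u)\|\le R,\quad|f_t(z)-f_t(z')|\le R\|z-z'\|. \tag{4.2}
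$$

**Theorem 4.2.** *Suppose that (4.2) and Assumption B hold. For all $N\ge N_0$, a lattice of width $N$ $\delta$-brackets $\xi$ with $\delta=CN^{-1/d}\log N$. The constants $C$ and $N_0$ depend only on $m,d,\varrho,R,\sigma$ and the norm.*

*Proof.* We have $\|S_t\|\le R/(1-\varrho)$, so Assumption A holds with $\theta_j=2R^2\varrho^j/(1-\varrho)$.

Let $0<h\le1/2$ and $D=3h/(1-\varrho)$. Let $[\cdot]$ round to a cubic grid of mesh proportional to $h$, with $\|z-[z]\|\le h$. Adjoin at each stage an independent variable $V_t$, uniform on the unit ball. By Lemma 2.4 this replaces $\xi$ by an equivalent process. Define

$$
\hat S_0=0,\qquad\hat S_t=\big[g_t(\hat S_{t-1},U_t)+2dD\,V_t\big],\qquad Y_t=f_t(\hat S_t).
$$

The ball of radius $R'=(R+2dD+h)/(1-\varrho)$ is invariant, so the chain has $O(h^{-d})$ states. Also $|\xi_t-Y_t|=O(h)$.

Choose $k=O(\log(1/h))$ with $2R'\varrho^{k-1}\le h$. Start two copies of $\hat S$ at the same stage in arbitrary states, and drive them by the same noise. After $j$ steps their distance is at most $2R'\varrho^j+2h/(1-\varrho)$, which is at most $D$ for $j\ge k-1$.

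Two balls of radius $2dD$ whose centers are within $D$ share at least the fraction $(1-1/(2d))^d\ge1/2$ of their volume. So the copies can be made to meet at step $k$ with probability at least $1/2$. Every $k$-step transition therefore reduces the oscillation of a function by at least one half.

Each coordinate of $z\mapsto\mathbb E[Y_t|\hat S_{t-k}=z]$ has oscillation at most $RD$. Hence

$$
|\Delta_sY_t|\le2RD\,2^{-\lfloor(t-s)/k\rfloor}\qquad(t-s\ge k).
$$

Moreover $\sum_{j\ge k}\theta_j=O(h)$, and each lag below $k$ contributes $O(h)$ to $\|\xi-Y\|_*$. Thus $\|\xi-Y\|_*=O(hk)$. Take $h$ of order $N^{-1/d}$ and conclude as in Theorem 4.1. ∎

*Example 2.* Let $\xi_t=g(\xi_{t-1},\dots,\xi_{t-p})+U_t$ with zero initial values. Suppose that $g$ is Lipschitz in its $p$ arguments, with constants of sum less than one. Suppose that the $U_t$ are i.i.d. and bounded, with a density bounded away from zero on some cube. Then (4.2) holds in a weighted maximum norm with $d=mp$. Lemma 3.3 applies to a small cube around the trajectory driven by the center of the noise cube. So Theorem 4.2 covers these autoregressions, with no convexity, monotonicity or differentiability of $g$.

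### 4.3. Markov processes with smooth densities

Let $\xi$ be a Markov process on $I=[0,1]^m$ with its own filtration and transition densities $p_t(x,y)$. The density $p_1$ does not depend on $x$, and values at stage $0$ are fixed arbitrarily. We assume that, for some $a\in(0,1)$,

$$
p_t\in C^2(I\times I),\qquad p_t\ge a,\qquad|\partial^\alpha p_t|\le1/a\ \text{ for all orders }|\alpha|\le2. \tag{4.3}
$$

Let $z_i=(1-\cos(i\pi/n))/2$ for $0\le i\le n$, and let $\Gamma=\{z_0,\dots,z_n\}^m$. For $z\in\Gamma$, let $w_z$ be the product of the piecewise linear hat functions at the coordinates of $z$. These are the product weights of [14]; see also [16]. They satisfy

$$
\sum_zw_z(x)=1,\qquad\sum_zw_z(x)\,z=x .
$$

Put $\hat w_z=w_z/\int_Iw_z$ and

$$
q_t(z,z')=\int_I\int_I\hat w_z(x)\,p_t(x,y)\,w_{z'}(y)\,dx\,dy. \tag{4.4}
$$

**Theorem 4.3.** *Under (4.3) there is $C=C(m,a)$ with the following property. Let $0\le\eta\le1/2$ and $\delta:=C(n^{-2}+\eta)<1$. Every Markov chain on $\Gamma$ whose transition probabilities satisfy $|\tilde q_t/q_t-1|\le\eta$ $\delta$-brackets $\xi$. In particular, (4.4) defines a lattice of width $N=(n+1)^m$ with $\delta=O(N^{-2/m})$, uniformly in $T$.*

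Thus the bounds survive errors in the numerical evaluation of (4.4). The means $\mathbb E\xi_t$ must be exact, as in any convex-order bound.

The proof uses two lemmas. In both, chains take values in $I$, and their transition densities refer to a fixed probability measure on $I$.

**Lemma 4.4.** *Let $X$ be a Markov chain with transition densities at least $a$. If $W_t$ is a function of $(X_r)_{t-\ell\le r\le t}$ and $|W_t|\le b$ for all $t$, then $\|W\|_*\le2b(\ell+1/a)$.*

*Proof.* Each lag below $\ell$ contributes at most $2b$. For $s\le t-\ell$, each coordinate of $\mathbb E[W_t|\mathcal F_s]$ is a function of $X_s$ with oscillation at most $2b(1-a)^{t-\ell-s}$. This number also bounds $|\Delta_sW_t|$. Now sum over the lags. ∎

**Lemma 4.5.** *Let $X,X'$ be Markov chains with transition densities $r_t,r_t'$ in $[a,1/a]$, where $|r_t-r_t'|\le\eta$. Then $X\preceq_{C\eta}X'$ with $C=C(m,a)$.*

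*Proof.* We use the stepwise maximal coupling. Given a path $(x_t)$ of $X$, start from $X_0'=x_0$. If $X'_{t-1}=x'$, set $X_t'=x_t$ with probability

$$
\min\{1,\ r'_t(x',x_t)/r_t(x_{t-1},x_t)\}.
$$

Otherwise draw $X_t'$ from the density proportional to $(r_t'(x',\cdot)-r_t(x_{t-1},\cdot))_+$, or set $X_t'=x_t$ if this function has integral zero. Given the past of both chains, $X_t'$ has density $r_t'(X'_{t-1},\cdot)$. So this defines a causal kernel $\Pi$.

For a fixed path, let $H_t$ be the transition kernel just described. It depends on the path only through $x_{t-1}$ and $x_t$, and

$$
H_t(x',\{x_t\})\ge a^2\ \text{ for all }x',\qquad H_t(x_{t-1},\{x_t\})\ge1-\eta/a .
$$

Let $\mu_s$ be the point mass at $x_s$. Telescoping gives

$$
\mu_0H_1\cdots H_t-\mu_t=\sum_{s\le t}(\mu_{s-1}H_s-\mu_s)H_{s+1}\cdots H_t .
$$

The term with $s=t-j$ is a difference of two probabilities at total variation distance at most $(\eta/a)(1-a^2)^j$. Taking means, we get $\Pi X'-X=\sum_jW^j$, where $W^j_t$ depends only on $X_{t-j-1},\dots,X_t$ and is bounded by the same number. Lemma 4.4 yields

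$$
\|\Pi X'-X\|_*\le\frac{2\eta}a\sum_{j\ge0}(1-a^2)^j\,(j+1+1/a).
$$

Now apply (3.5). ∎

*Proof of Theorem 4.3.* Lemma 3.3, with $p=\ell=1$ and $c=a^2$, gives (3.1) with $\kappa=8m/a^2$. Generate three processes in the order $X_1,Y_1,X_1',X_2,Y_2,X_2',\dots$ by

$$
X_t\sim p_t(X'_{t-1},\cdot),\qquad Y_t=z\text{ with probability }w_z(X_t),\qquad X_t'\sim\hat w_{Y_t}.
$$

Each is a Markov chain, which we equip with its own filtration, and $Y$ has the transitions (4.4). We claim that, with $\eta_n=O(n^{-2})$,

$$
Y\preceq_{\eta_n}X\preceq_{\eta_n}\xi\preceq_{\eta_n}X'\preceq_{\eta_n}Y. \tag{4.5}
$$

*The grid.* Its spacings are at most $\pi/(2n)$. With $z_{-1}=z_0$ and $z_{n+1}=z_n$, the normalized hat at $z_i$ has mean $(z_{i-1}+z_i+z_{i+1})/3$. This is within $\pi^2/(6n^2)$ of $z_i$, including at the endpoints. So $\hat w_z$ has mean $z+O(n^{-2})$ and is supported within $O(1/n)$ of $z$.

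*The two middle relations.* The function $J(x,x')=\sum_zw_z(x)\hat w_z(x')$ is symmetric. In $x'$ it is a probability density with mean $x+O(n^{-2})$, supported within $O(1/n)$ of $x$. The transition densities of $X$ and $X'$ are, respectively,

$$
\int J(x,x')\,p_t(x',y)\,dx'\qquad\text{and}\qquad\int J(y,y')\,p_t(x,y')\,dy'.
$$

Both lie in $[a,1/a]$, and by Taylor's formula both equal $p_t(x,y)+O(n^{-2})$. Lemma 4.5 applies.

*The two outer relations.* Reweighting a probability by a function $f\ge a$ and normalizing shifts its mean by $\operatorname{Cov}(f,\mathrm{id})/\mathbb Ef$. This shift is $O(n^{-2})$ if the diameter of the support and the oscillation of $f$ on it are both $O(1/n)$.

Given the path $Y$, the $X_t$ are independent, with densities proportional to

$$
x\mapsto\hat w_{Y_t}(x)\int\hat w_{Y_{t-1}}(x')\,p_t(x',x)\,dx'.
$$

Given the path $X'$, the $Y_t$ are independent, with probabilities proportional to

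$$
z\mapsto w_z(X_t')\int p_t(X'_{t-1},y)\,\hat w_z(y)\,dy .
$$

Both conditional laws are therefore causal kernels. In each formula the integral is a weight of the kind just described. Hence $\mathbb E[X_t|Y]-Y_t$ and $\mathbb E[Y_t|X']-X_t'$ are $O(n^{-2})$, and each depends only on stages $t-1$ and $t$.

With respect to the probability $z\mapsto\int w_z$, the transition densities of $Y$ lie in $[a,1/a]$. Lemma 4.4 and (3.5) now complete the proof of (4.5).

Finally, let $\tilde Y$ have transitions $\tilde q_t$. Its densities lie in $[a/2,2/a]$ and differ from those of $Y$ by at most $\eta/a$. By Lemma 4.5, (4.5) and (3.6),

$$
\tilde Y\preceq_{\eta'}\xi\preceq_{\eta'}\tilde Y\qquad\text{with }\eta'=O(n^{-2}+\eta).
$$

Theorem 3.4 finishes the proof. ∎

## 5. The gap between the lower and the upper bound

### 5.1. Estimates for the gap

**Proposition 5.1.** *Let $Y$ $\delta$-bracket $\xi$, with $\delta\le1/2$.*

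(i) *If $Q(x,z')\le Q(x,z)+\sum_tL_t|z_t-z_t'|$ for all $x,z,z'$, then*

$$
v(Y^{1+\delta})\le v(Y^{1-\delta})+4\delta\sum_tL_t\|\xi^\circ_t\|_\infty .
$$

(ii) *For general $Q$, let $r>0$ satisfy $r\ge4\delta$, and suppose that $v(\mathbb E\xi)$ and $v(\xi+r\xi^\circ)$ are finite. Then*

$$
v(Y^{1+\delta})-v(Y^{1-\delta})\le\frac{4\delta}r\,\big[v(\xi+r\xi^\circ)-v(\mathbb E\xi)\big].
$$

*Proof.* For (i), use the same policy in both programs and note that $(1-\delta)\|Y_t^\circ\|_\infty\le\|\xi_t^\circ\|_\infty$.

For (ii), put $\lambda=(1+r)(1-\delta)$. Then $\mathbb E\xi\preceq Y^{1-\delta}\preceq Y^\lambda\preceq\xi+r\xi^\circ$. Also $1+\delta=(1-\alpha)(1-\delta)+\alpha\lambda$, where $\alpha=2\delta/(r(1-\delta))\le4\delta/r\le1$. Taking convex combinations of policies gives

$$
v(Y^{1+\delta})\le(1-\alpha)\,v(Y^{1-\delta})+\alpha\,v(Y^\lambda),
$$

and Lemma 2.2 yields the claim. ∎

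Part (ii) needs no Lipschitz constant and no complete recourse. It asks that the program remain feasible when the fluctuations of the data are slightly enlarged.

### 5.2. Optimality of the rate

Call $Z$ a *lower model* if $v(Z)\le v(\xi)$ for all $Q$, with $\mathcal R=\mathbb E$. Define *upper models* by the reverse inequality. The next result uses the volume argument of quantization theory [5].

**Proposition 5.2.** *Assume (4.3), and put $c_0=a^2/(16\pi e)$. Let $J$ be a set of consecutive stages and $D=m|J|$. If $Z$ is a lower model and $(Z_t)_{t\in J}$ takes at most $K$ values, then*

$$
\sum_{t\in J}\big(\mathbb E|\xi_t|_2^2-\mathbb E|Z_t|_2^2\big)\ge c_0DK^{-2/D}. \tag{5.1}
$$

*In particular, a lattice of width $N$ that $\delta$-brackets $\xi$ has $\delta\ge c_0N^{-2/m}$. A tree that $\delta$-brackets $\xi$ has at least $(c_0/\delta)^{mT/2}$ leaves.*

*Proof.* Let $A\subset\mathbb R^D$ be the set of values, and use Euclidean distances. The function

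$$
|y|_2^2-\operatorname{dist}(y,A)^2=\max_{z\in A}\big(2\langle z,y\rangle-|z|_2^2\big)
$$

is convex. Taking it as the cost shows that the left side of (5.1) is at least $\mathbb E\operatorname{dist}((\xi_t)_{t\in J},A)^2$.

The density of $(\xi_t)_{t\in J}$ is at most $a^{-D}$, and a ball of radius $r\sqrt D$ has volume at most $(2\pi er^2)^{D/2}$. For $r^2=2c_0K^{-2/D}$, the $K$ balls around $A$ thus carry probability at most $2^{-D}\le1/2$. This proves (5.1).

Now let $Z=Y^{1-\delta}$, where $Y$ $\delta$-brackets $\xi$. The total variance $V$ of $(\xi_t)_{t\in J}$ is at most $D/4$. That of $(Z_t)_{t\in J}$ is at least $\big(\frac{1-\delta}{1+\delta}\big)^2V\ge(1-4\delta)V$. So the left side of (5.1) is at most $\delta D$. Take $|J|=1$ and $|J|=T$. ∎

### 5.3. Necessity of the assumptions

The next result applies to all lattices of a given width, including those that are time-inhomogeneous and depend on $T$.

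**Proposition 5.3.** *Let $m=1$, and evaluate $v$ with $Q=\sum_t\xi_t^2$ and $\mathcal R=\mathbb E$.*

(i) *Let $\theta$ be positive, nonincreasing and not summable. There is a uniformly bounded process satisfying (4.1) and Assumption B, with $\sigma$ independent of $T$, such that for every $N$*

$$
T^{-1}\inf\{v(Y):Y\text{ is an upper lattice of width }N\}\to\infty\qquad(T\to\infty).
$$

(ii) *There is a centered process satisfying (4.1), with $\theta_j$ decaying faster than every power and $\operatorname{Var}(\xi_t|\mathcal F_{t-1})=e^{-2}$, such that for every $N$*

$$
T^{-1}\sup\{v(Y):Y\text{ is a lower lattice of width }N\}\to0\qquad(T\to\infty),
$$

*although $v(\xi)\ge e^{-2}T$.*

*Proof.* Linear and quadratic costs show that lower and upper models have the same mean as $\xi$, and that their covariance matrices are ordered accordingly.

For a lattice with states $S_t$ and for $s\le r<t$, the Markov property gives

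$$
\operatorname{Cov}(Y_s,Y_t)=\mathbb E\big[\mathbb E[Y_s^\circ|S_r]\,\mathbb E[Y_t^\circ|S_r]\big].
$$

Applying this at both ends of an interval $W$ of stages, we get

$$
\operatorname{rank}\big(\operatorname{Cov}(Y_s,Y_t)\big)_{s\in W,\ t\notin W}\le2N. \tag{5.2}
$$

(i) Replace $\theta_j$ by $\min(\theta_j,1/(j+1))$. This sequence is square summable, and by Cauchy's condensation test it is still not summable.

Let $U_t$ consist of independent fair signs $U_{t,0}$ and $U_{t,L,r}$, for $1\le r\le L<\infty$. Use the metric

$$
\tfrac14|u_0-u_0'|+\tfrac14\sum_L2^{-L}\max_r|u_{L,r}-u'_{L,r}|.
$$

With $r(t,L)\in\{1,\dots,L\}$ the residue of $t$ modulo $L$, define

$$
\xi_t=\frac{\theta_0}4U_{t,0}+\frac14\sum_{L\ge1}2^{-L}\sin\Big(\sum_{s<t}\theta_{t-s}U_{s,L,r(t,L)}\Big).
$$

This process is centered and satisfies (4.1). Assumption B holds with $\sigma=\theta_0/4$.

Let $Y$ be an upper lattice of width $N$, and put $L=2N+1$. For large $T$, choose $n\ge T/(3L)$ disjoint intervals $W_i$ of length $L$ in $(T/2,T]$. By (5.2) there are Euclidean unit vectors $b^i$, supported on $W_i$, such that $\langle b^i,Y\rangle$ is uncorrelated with every $Y_t$ outside $W_i$. For $b=\sum_i\pm b^i$, with any signs,

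$$
\operatorname{Var}\langle b,\xi\rangle\le\operatorname{Var}\langle b,Y\rangle=\sum_i\operatorname{Var}\langle b^i,Y\rangle\le v(Y).
$$

Each $W_i$ contains exactly one stage of each residue. We can therefore choose a residue $r$ and the signs so that $b_t\ge0$ for $t\equiv r$ and $\sum_{t\equiv r}b_t\ge n/L$.

Let $G=\sum_{s\le T}U_{s,L,r}$, which has variance $T$. Then $\operatorname{Cov}(\xi_t,G)=0$ for $t\not\equiv r$. For $t\equiv r$,

$$
\operatorname{Cov}(\xi_t,G)=2^{-L-2}\sum_{j=1}^{t-1}\sin\theta_j\prod_{1\le l<t,\ l\ne j}\cos\theta_l\ \ge\ c\sum_{j=1}^{t-1}\theta_j,
$$

where $c=c(N,\theta)>0$. Hence, with $c'=c'(N,\theta)>0$,

$$
v(Y)\ge\frac{\operatorname{Cov}(\langle b,\xi\rangle,G)^2}{T}\ge c'\,T\Big(\sum_{1\le j\le T/2-1}\theta_j\Big)^2 .
$$

This proves (i).

(ii) Let the $U_t$ be independent fair signs and $\xi_t=\sum_{s\le t}c_{t-s}U_s$, where

$$
\sum_jc_jz^j=H(z):=\exp\big(-(1-z)^{-1/2}\big).
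$$

In the unit disc, $|H(z)|\le\exp(-|1-z|^{-1/2}/\sqrt2)$. Each derivative of $H$ is therefore bounded there, so $c_j$ decays faster than every power. Also $c_0=e^{-1}$.

Put $f(\lambda)=|H(e^{i\lambda})|^2$. This function is even, is at most one, and vanishes to infinite order at $0$. For a lower lattice $Y$ and real $b_t$, Parseval's identity gives

$$
\operatorname{Var}\langle b,Y\rangle\le\operatorname{Var}\langle b,\xi\rangle\le\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_tb_te^{it\lambda}\Big|^2f(\lambda)\,d\lambda\le|b|_2^2. \tag{5.3}
$$

We now use Kolmogorov's interpolation argument. Fix $L$. The functions $e^{it\lambda}$ with $t\in\mathbb Z\setminus\{1,\dots,L\}$ span a dense subspace of $L^2(f\,d\lambda)$. Indeed, if $g$ is orthogonal to them, then $gf$ is a trigonometric polynomial $p$ with $\int|p|^2/f<\infty$, which forces $p=0$.

Fix $\tau>0$. Approximate each of $e^{i\lambda},\dots,e^{iL\lambda}$ by a finite combination of these functions. The coefficients can be taken real, because $f$ is even. By (5.3) there is $\ell=\ell(L,\tau)$ with the following property. If $W$ is an interval of length $L$ at distance at least $\ell$ from both ends of the horizon, then each $Y_t$ with $t\in W$ is within $L^2$-distance $\tau$ of the span of $(Y_s)_{s\notin W}$.

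Project $(Y_t)_{t\in W}$ onto that span. The covariance matrix of the projection has rank at most $2N$ by (5.2), and its eigenvalues are at most one by (5.3). Thus

$$
\sum_{t\in W}\mathbb EY_t^2\le2N+L\tau^2.
$$

Summing over disjoint intervals gives $v(Y)\le T(2N/L+\tau^2)+2\ell+L$. Divide by $T$ and let $T\to\infty$. Then let $L\to\infty$ and $\tau\to0$. ∎

## 6. Case study: Production planning over a long horizon

Consider the cost part of the production model in [14]. Production $x_t\in[0,\bar x]$ becomes available one stage later. The stock $I_t\ge0$ and the emergency purchases $r_t\ge0$ satisfy

$$
I_0=0,\qquad I_t=I_{t-1}+x_{t-1}+r_t-\xi_t .
$$

The objective is the expectation or the average value-at-risk of

$$
\sum_{t=1}^T\big(c_{t-1}x_{t-1}+h_tI_t+b_tr_t\big),
$$

where all coefficients are nonnegative and $b_t\le b$.

Given $\xi_{t-1}$, let the demand $\xi_t$ be normal with center $g(\xi_{t-1})$ and a fixed variance, truncated to $[1,2]$. The function $g$ is $C^2$ and otherwise arbitrary. After a translation, Theorem 4.3 gives a chain with $N$ demand levels and $\delta=O(N^{-2})$.

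The process $\xi+\xi^\circ$ takes values in $[0,3]$. Meeting all demand by emergency purchases shows that $v(\xi+\xi^\circ)\le3bT$, and clearly $v(\mathbb E\xi)\ge0$. Once $\delta\le1/4$, Proposition 5.1(ii) gives

$$
v(Y^{1-\delta})\le v(\xi)\le v(Y^{1+\delta})\le v(Y^{1-\delta})+12\,b\,\delta\,T .
$$

A gap of $\epsilon$ per period thus needs only $O(T\epsilon^{-1/2})$ nodes, at every risk level. In the risk-neutral case, each bound is the value of a dynamic program with one convex function of the available stock per node. For the average value-at-risk, the accumulated cost in excess of the threshold is a second state variable. By Lemma 2.2, an optimal policy on the upper lattice determines a feasible policy for the true demand whose suboptimality is at most the gap.

## 7. Conclusions

For the bounded, nondegenerate, short-memory processes of section 4, a single Markov chain rescaled in two ways bounds all jointly convex programs (1.1). Its number of states does not grow with the horizon. For smooth positive transition densities the construction is explicit and has the optimal rate.

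Several limitations remain. The constants are conservative, and $\kappa$ is explicit only under the hypothesis of Lemma 3.3. We do not claim that the rate in Theorem 4.2 is optimal. Unbounded data, and costs that are not jointly convex, such as random prices multiplying decisions, are not covered.
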